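# The Price of Few Stages in Distributed Sensor Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

A sensor network should obtain nearly the utility of the best $k$ current readings while most sensors stay silent. For submodular utilities, greedy selection obtains a $1-1/e$ fraction of the optimum, but it takes $k$ sequential stages of communication. We determine what is lost with fewer stages, in a model that also contains the standard coordinator-based MapReduce algorithms.

With one stage, the optimal approximation ratio is
$$2-\tfrac{5}{2e}-\sqrt{\left(1-\tfrac2e\right)^2+\left(1-\tfrac{3}{2e}\right)^2}\approx 0.5600$$
for efficient protocols, and $2-\sqrt2\approx0.5858$ with unlimited computation. With $r$ stages, the optimal ratio for efficient protocols is $1-1/e-\Theta(1/r^2)$. Hence $\Theta(\varepsilon^{-1/2})$ stages are necessary and sufficient to come within $\varepsilon$ of the greedy guarantee, and no constant number of stages attains it. With unlimited computation, the loss falls below $1/(r+1)!$.

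## 1. Introduction

Measuring is usually cheaper for a sensor than transmitting, so a sensor should look at its reading before deciding whether to report it. The difficulty is that the value of a reading depends on what the other sensors have seen, and they are trying to stay silent too.

Golovin, Faulkner and Krause [11] raised this problem for submodular utilities $f_1,f_2,\dots$ that change from round to round. Their Distributed Online Greedy algorithm competes with the best fixed set of $k$ sensors. Its observation-dependent extension aims higher, at the greedy solution of each individual $f_t$. It uses $k$ stages per round, and it is shown to reach this goal in the extreme case where every sensor activates. We ask how much of the goal survives when both activations and stages are scarce.

**From sensor networks to MapReduce.** The same question is central to large-scale submodular maximization. There, each machine holds part of the ground set and sends a few elements to a coordinator. The one-stage version was introduced in [18] and formalized through randomized composable core-sets in [17]. The best efficient guarantees we know of are $0.545$ for one stage [17] and $1-1/e-O(1/r)$ for $r$ stages [5, 15]. These results leave open whether a constant number of stages, or even one, can give $1-1/e$.

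**Communication models.** Our algorithms work when each node holds a single sensor, and they activate $\tilde O(\sqrt{nk})$ of the $n$ sensors per stage. Our impossibility results allow much more: nodes may hold many sensors, the data may be replicated and reshuffled, and side messages may have any length.

**Our main contributions.**

- We give a one-stage algorithm with ratio $0.5600\ldots-\varepsilon$ and prove that no efficient protocol does better. This also settles the efficient ratio for randomized composable core-sets with constant replication.
- We prove that $2-\sqrt2$, attained in [17] with unlimited computation, is optimal for one stage.
- We give an $r$-stage algorithm with loss $O(1/r^2)$ and prove a matching bound for all efficient protocols.
- We show that unlimited computation reduces the loss to at most $1/(r+1)!$, so local computation can save exponentially many stages.

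## 2. The Sensor Selection Problem

### 2.1 The Offline Problem

Let $V$ be a set of $n$ sensors and let $2\le k\le n$. Let $f:2^V\to\mathbb R_{\ge0}$ be monotone and submodular with $f(\emptyset)=0$. Write $f(A\mid B)=f(A\cup B)-f(B)$. Fix an optimal set $O$ of size $k$ and put $\mathrm{OPT}=f(O)$. A null sensor that contributes nothing is always available.

We use two standard facts about sets $L$ and $X$.

- **(F1)** If $|X|=x\ge1$, then $t$ greedy steps from $L$, within any set containing $X$, gain at least $(1-(1-1/x)^t)f(X\mid L)$ [20].
- **(F2)** If a random $Z\subseteq X$ contains each element with probability at least $p$, then $\mathbb E f(Z\mid L)\ge p\,f(X\mid L)$. No independence is needed.

### 2.2 The Staged Problem

Sensors are held by *nodes*. A sensor *reports* by sending its reading to the base station, which broadcasts it.

A protocol begins with a *warm-up*, in which a set of sensors chosen independently of $f$ reports. In MapReduce this set is a sample included in the initial distribution of the data. Each of the $r$ *stages* then proceeds as follows.

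1. Each node may evaluate $f$ on sets made of its own sensors and previously reported sensors.
2. Simultaneously, the nodes report some of their sensors and send arbitrary messages.
3. The base station may evaluate $f$ on sets of reported sensors, and it broadcasts an arbitrary message.

Finally, the base station selects a set $S$ of at most $k$ reported sensors. The protocol has *ratio* $\alpha$ if $\mathbb E f(S)\ge\alpha\,\mathrm{OPT}$ for every $f$. Running it once per round therefore earns $\alpha\sum_t\max_{|S|\le k}f_t(S)$.

The assignment of sensors to nodes is independent of $f$. It may be random, may replicate sensors, and may change between stages. A protocol is *efficient* if it makes $\mathrm{poly}(n)$ evaluations in total.

## 3. Selection in a Single Stage

### 3.1 Sampling and Filtering

Our algorithms use the sample-and-prune scheme of [6, 12]. The base station solves a problem on a sample, and a sensor reports only if it would improve the solution. Few sensors do.

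**Lemma 1.** *Fix a family of at most $N$ subsets of $V$. Let $Q$ contain each sensor independently with probability $p$. Let $W$ be a member of the family, possibly depending on $Q$, with $W\cap Q=\emptyset$. Then $\mathbb E|W|\le(1+\ln N)/p$.*

*Proof.* A union bound gives $\Pr[|W|>x]\le\min\{1,Ne^{-px}\}$. Integrate over $x$. ∎

The question is which problem to solve on the sample. Part of $O$ will report and part will stay silent. The sampled sensors must substitute for the silent part, although they are chosen before the reporting part is known and may be redundant with it. We hedge by choosing too many substitutes and using a random subset of them.

### 3.2 The Hedged Search Algorithm

Let $\lambda$ be the ratio of the base station's offline solver, so $\lambda=1-1/e$ for greedy and $\lambda=1$ for exhaustive search. Define $z>1$ by
$$z-\frac1z=\frac{3\lambda-1}{2\lambda-1},\qquad\text{and set}\qquad \beta=z-1,\quad \mu=\frac{2\lambda-1}{z},\quad \alpha(\lambda)=\lambda-\mu. \tag{3.1}$$
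Then $\alpha(1)=2-\sqrt2$, with $\beta=\sqrt2$. Also $\alpha(1-1/e)\approx0.5600$ is the constant in the abstract, with $\beta\approx2.665$.

Fix $\varepsilon\in(0,1)$. We guess the number of silent optimal sensors from the set $\mathcal H=\{\lceil(1+\varepsilon)^i\rceil:i\ge0\}\cap[k]$. For a guess $h$, put
$$K=\lceil\beta h\rceil,\qquad w(x)=(1-\lambda)\mathbf 1[x\le h]+\mu\mathbf 1[x\le\beta h],\qquad w_i=\int_{i-1}^i w(x)\,dx.$$

Let $Y$ be a sequence of $K$ sensors, with repetitions allowed. Let $Y_i$ be the set of sensors in the first $i$ positions of a uniformly random permutation of $Y$. Define
$$\Phi(Y)=\sum_{i=1}^K\frac{w_i}{i}\,\mathbb E f(Y_i).$$
Let $\hat\Phi$ be the same quantity averaged over a shared list of polynomially many random permutations, drawn in advance. A sensor $v$ *improves* $Y$ if replacing some entry of $Y$ by $v$ gives a sequence $Y'$ with
$$\hat\Phi(Y')>(1+\eta)\hat\Phi(Y),\qquad \eta=\frac{\varepsilon}{12K(1+\ln K)}.$$

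> **Algorithm Hedged Search**
>
> *Warm-up.* Each sensor reports with probability $p=\min\{1,\sqrt{k\ln n/(\varepsilon n)}\}$.
>
> *Base station.* For each $h\in\mathcal H$, start from $K$ copies of the best sampled singleton. Make improving replacements from the sample until none remains, resolving choices by a fixed order. Broadcast the resulting sequence $Y^h$.
>
> *Sensors.* Report if you improve some $Y^h$.
>
> *Base station.* For each $h\in\mathcal H\cup\{0\}$, take $h$ random entries of $Y^h$ and add $k-h$ reported sensors using the offline solver. Output the best set found.

**Theorem 2.** *Hedged Search uses one stage, has ratio at least $\alpha(\lambda)-3\varepsilon$, and activates $O(\sqrt{nk\ln n/\varepsilon})$ sensors in expectation. With the greedy solver it runs in polynomial time.*

Nodes that hold many sensors can use their own data as the sample. This gives a randomized composable core-set.

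**Corollary 3.** *Place each sensor on each of $m\ge\max\{C,2\}$ nodes independently with probability $C/m$. There is a one-stage protocol without warm-up that has ratio at least $\alpha(\lambda)-3\varepsilon-1/C$. Each node reports $O(k\ln^2k/\varepsilon^2)$ sensors.*

The proofs are in Appendix A.

## 4. Selection in Several Stages

With several stages, the base station keeps a *ladder*: one solution $L_i$ for each budget $i=0,\dots,k$. A sensor reports if adding it to one rung would beat the next rung.

> **Algorithm Ladder**
>
> *Warm-up.* Each sensor reports with probability $p=\min\{1,\sqrt{k\ln n/n}\}$.
>
> For $j=1,\dots,r+1$:
>
> 1. If $j=1$, let $C_i=\emptyset$ for all $i$. Otherwise let $C_i$ be the best set obtained from some $L^{j-1}_{i'}$, $i'\le i$, by $i-i'$ greedy steps within $W_{j-1}$.
> 2. Set $L^j_0=\emptyset$. For $i=0,\dots,k-1$, let $s_i$ be the reported sensor maximizing $f(s_i\mid L^j_i)$. Let $L^j_{i+1}$ be the better of $L^j_i+s_i$ and $C_{i+1}$.
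> 3. If $j=r+1$, output $L^j_k$. Otherwise broadcast the ladder and run stage $j$. In it, a fresh sample of rate $p$ reports, and so does every sensor in
> $$W_j=\{v: f(L^j_i+v)>f(L^j_{i+1})\text{ for some }i<k\}.$$

The sets $W_j$ are disjoint, so in some stage they contain only a $1/r$ share of the optimum. That observation alone gives a loss of $O(1/r)$. But if a small share of the optimum causes a large loss, that share is unusually valuable per sensor, and it lifts the next ladder. Accounting for this lift squares the rate.

**Theorem 4.** *Ladder runs in polynomial time and activates $O(\sqrt{nk\ln n})$ sensors per stage in expectation. Its output always satisfies*
$$f(S)\ge\left(1-\frac8{r^2}\right)\left(1-\left(1-\frac1k\right)^k\right)\mathrm{OPT}.$$

**Theorem 5.** *Suppose step 1 chooses its additions from $W_{j-1}$ by exhaustive search. Then the activation bound is unchanged, and*
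$$f(S)\ge\left(1-\frac1{\sum_{l=0}^r1/l!}\right)\mathrm{OPT}\ge\left(1-\frac1e-\frac1{(r+1)!}\right)\mathrm{OPT}.$$

For $r=2,3,4$ the ratios in Theorem 5 are $3/5$, $5/8$ and $41/65$. The proofs are in Appendix B.

## 5. Limits of Sparse Protocols

In this section $r$ is fixed, $n\to\infty$, and $k\ge\ln^3n$. Call a protocol *sparse* if, for some $\delta=o(k^{-6})$, the following hold in expectation on every instance:

1. At most $\delta n$ sensors report.
2. At most $\delta n^2$ pairs of sensors ever share a node.

For $k\le n^{1/15}$, all the protocols above are sparse, taking $m=\sqrt n$ in Corollary 3. So are those of [4, 5, 15, 17, 18] with their usual memory of about $\sqrt{nk}$. For polylogarithmic $k$, sparsity permits $n^{0.99}$ reports and a partition into nodes of size $n^{0.99}$.

**Theorem 6.** *A sparse one-stage protocol has ratio at most $2-\sqrt2+o(1)$. If it is efficient, its ratio is at most $\alpha(1-1/e)+o(1)$.*

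**Theorem 7.** *An efficient sparse $r$-stage protocol has ratio at most*
$$1-\frac1e-\frac1{33(r+1)^2}+o(1).$$

Both proofs hide rare, valuable sensors among abundant decoys. A rare sensor behaves exactly like a decoy until it is evaluated together with another rare sensor. One rare group is visible from the start, and each stage exposes at most one more. The proofs are in Appendix C.

Theorems 4 and 7 together give the following.

**Corollary 8.** *For efficient sparse protocols, the number of stages needed for ratio $1-1/e-\varepsilon$ is $\Theta(\varepsilon^{-1/2})$ as $\varepsilon\to0$.*

## 6. Related Work

**Sensor selection.** The algorithms of [11] build on online submodular maximization [21]. Recent bandit results cover matroids [22] and networks of agents [7]. They learn an unknown utility and compete with a fixed set. We follow the observation-dependent setting of [11], in which sensors can evaluate the current utility, and compete with the optimum of each round. Deciding on sensors one at a time in random order leads to the submodular secretary problem [1].

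**Distributed submodular maximization.** Barbosa et al. [4] and Mirrokni and Zadimoghaddam [17] proved constant ratios for one stage under random partitioning. With replication, [17] obtains $0.545$ efficiently and core-sets of quality approaching $2-\sqrt2$. The consistency argument in Corollary 3 comes from these papers. Barbosa et al. [5] and Liu and Vondrák [15] reach $1-1/e-\varepsilon$ in $O(1/\varepsilon)$ stages.

The earlier impossibility results we know concern threshold algorithms [15], adversarial partitions [2, 9], or ratios above $1-1/e$ [14, 16]. Bounds on adaptive complexity [3, 13] count rounds of oracle queries. They do not apply here, because a node or the base station can make a long adaptive sequence of queries within one stage.

**Techniques.** Hedged Search is a non-oblivious local search in the manner of Filmus and Ward [10], with different weights and an oversized solution. Subsampling an oversized greedy solution appears in [8, 17]. Keeping one solution per cardinality appears in [14]. Our hard instances use a version of the planted function of Nemhauser and Wolsey [19], and the idea that a lone optimal element can imitate a decoy [16]. A chain of layers with a penalty for imbalance is used for adaptive complexity in [13].

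## 7. Conclusions

We found the exact approximation ratio of one-stage distributed selection, both with and without a limit on computation. We also found the order of the loss for efficient protocols with any fixed number of stages.

One rate remains undetermined. We have no bound matching Theorem 5, and we do not know whether a constant number of stages attains $1-1/e$ with unlimited computation. Our impossibility results concern value oracles and a coordinator. They do not cover explicitly represented utilities or arbitrary data-dependent routing between machines.

## References

[1] H. Abdi, K. Banihashem, M. Hajiaghayi, D. Mittal. Optimal submodular secretary and beyond. arXiv:2611.17292, 2026.

[2] S. Assadi, S. Khanna. Tight bounds on the round complexity of the distributed maximum coverage problem. SODA, 2018.

[3] E. Balkanski, Y. Singer. The adaptive complexity of maximizing a submodular function. STOC, 2018.

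[4] R. Barbosa, A. Ene, H. Nguyen, J. Ward. The power of randomization: Distributed submodular maximization on massive datasets. ICML, 2015.

[5] R. Barbosa, A. Ene, H. Nguyen, J. Ward. A new framework for distributed submodular maximization. FOCS, 2016.

[6] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. J. ACM, 1995.

[7] B. Du, C. Liu, D. Zhu, L. Ye, D. Sun. Distributed online bandit submodular maximization with bounded sampling violations. arXiv:2607.00680, 2026.

[8] P. Dütting, F. Fusco, S. Lattanzi, A. Norouzi-Fard, O. Svensson, M. Zadimoghaddam. The cost of consistency: Submodular maximization with constant recourse. STOC, 2025.

[9] M. Feldman, A. Norouzi-Fard, O. Svensson, R. Zenklusen. The one-way communication complexity of submodular maximization with applications to streaming and robustness. STOC, 2020.

[10] Y. Filmus, J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. SIAM J. Comput., 2014.

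[11] D. Golovin, M. Faulkner, A. Krause. Online distributed sensor selection. IPSN, 2010. arXiv:1002.1782.

[12] R. Kumar, B. Moseley, S. Vassilvitskii, A. Vattani. Fast greedy algorithms in MapReduce and streaming. SPAA, 2013.

[13] W. Li, P. Liu, J. Vondrák. A polynomial lower bound on adaptive complexity of submodular maximization. STOC, 2020.

[14] P. Liu, A. Rubinstein, J. Vondrák, J. Zhao. Cardinality constrained submodular maximization for random streams. NeurIPS, 2021.

[15] P. Liu, J. Vondrák. Submodular optimization in the MapReduce model. SOSA, 2019.

[16] A. McGregor, H. Vu. Better streaming algorithms for the maximum coverage problem. Theory Comput. Syst., 2019.

[17] V. Mirrokni, M. Zadimoghaddam. Randomized composable core-sets for distributed submodular maximization. STOC, 2015.

[18] B. Mirzasoleiman, A. Karbasi, R. Sarkar, A. Krause. Distributed submodular maximization: Identifying representative elements in massive data. NIPS, 2013.

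[19] G. Nemhauser, L. Wolsey. Best algorithms for approximating the maximum of a submodular set function. Math. Oper. Res., 1978.

[20] G. Nemhauser, L. Wolsey, M. Fisher. An analysis of approximations for maximizing submodular set functions I. Math. Program., 1978.

[21] M. Streeter, D. Golovin. An online algorithm for maximizing submodular functions. NIPS, 2008.

[22] Z. Wan, Z. Zhang. Bandit submodular maximization under matroid constraints: Learning compressed exchange policy. arXiv:2608.24627, 2026.

## Appendix A. Results for a Single Stage

Write $\alpha=\alpha(\lambda)$. From (3.1),
$$(1-\lambda)+\mu\beta=\alpha,\qquad \frac{1-\lambda}2+\mu\left(\frac{\beta^2}2+\beta\right)=\lambda. \tag{A.1}$$
In particular $\sum_iw_i=\alpha h$. Also $w_i\le1$ and $h\le K\le3h$.

**Proof of Theorem 2.**

*Resources.* Let $s$ be the largest singleton value in the sample. The search starts with $\hat\Phi\ge s\alpha h/K$, and every sequence from the sample has $\hat\Phi\le s\alpha h$. So it makes $O(\ln K/\eta)$ replacements.

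The set of sensors that improve $Y^h$ is determined by $Y^h$ and is disjoint from the sample. Apply Lemma 1 with $N=(n+1)^K$. Since $\sum_{h\in\mathcal H}h=O(k/\varepsilon)$, the expected number of reports is $np+O(k\ln n/(\varepsilon p))$, and it is never more than $n$. This gives the stated bound.

*Estimation.* By (F2), $\Phi(Y)\ge\alpha hf(Y)/K$. The estimate from a single permutation therefore lies in $[0,\alpha hf(Y)]\subseteq[0,K\Phi(Y)]$. Apply Hoeffding's inequality and a union bound over the $(n+1)^K$ sequences. With $\mathrm{poly}(k,\ln n,1/\varepsilon)$ permutations, we have $|\hat\Phi(Y)-\Phi(Y)|\le\eta\Phi(Y)$ for all $h$ and $Y$, with probability at least $1-\varepsilon$. Condition on this event.

*What silence implies.* Fix $h$ and $Y=Y^h$. Let $g$ be the piecewise linear function with $g(i)=\mathbb Ef(Y_i)$. Suppose $v$ does not improve $Y$, and obtain $Y'$ by replacing a uniformly random entry with $v$. Then $\Phi(Y')\le(1+4\eta)\Phi(Y)$.

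With probability $i/K$, the set $Y'_i$ uses the replaced position and is distributed as $Y_{i-1}+v$. Otherwise it is distributed as $Y_i$. Hence
$$\mathbb E\Phi(Y')-\Phi(Y)=\frac1K\sum_iw_i\Big[\mathbb Ef(v\mid Y_{i-1})-\big(g(i)-g(i-1)\big)\Big].$$
Since $f(Y)\le3\,\mathrm{OPT}$, we have $\Phi(Y)\le3(1+\ln K)\mathrm{OPT}$. By the choices of $w$ and $\eta$,
$$\sum_iw_i\,\mathbb Ef(v\mid Y_{i-1})\le(1-\lambda)g(h)+\mu g(\beta h)+\varepsilon\,\mathrm{OPT}. \tag{A.2}$$

*Comparison with the optimum.* Let $X$ be the reported part of $O$. If $X=O$, the guess $h=0$ earns $\lambda f(O)\ge\alpha f(O)$. Otherwise choose $h\in\mathcal H$ with $(1-\varepsilon)|O\setminus X|\le h\le|O\setminus X|$. By (F2), some $H\subseteq O\setminus X$ of size $h$ has
$$F:=f(X\cup H)\ge(1-\varepsilon)f(O).$$

Let $Y=Y^h$, and let $u$ be the piecewise linear function with $u(i)=\mathbb Ef(X\cup Y_i)$. It is nondecreasing and at least $g$. It is concave, by submodularity and the exchangeability of the positions. Submodularity also gives
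$$\sum_{v\in H}\mathbb Ef(v\mid Y_{i-1})\ge F-u(i-1)\ge F-u(x)\qquad\text{for }x\in[i-1,i].$$
No sensor of $H$ improves $Y$. Averaging (A.2) over $H$ and rearranging,
$$\alpha F\le(1-\lambda)g(h)+\left[\frac1h\int_0^{\beta h}w(x)u(x)\,dx+\mu\,u(\beta h)\right]+\varepsilon\,\mathrm{OPT}.$$
The bracket integrates $u$ against a positive measure. By (A.1), this measure has mass $\alpha+\mu=\lambda$ and first moment $\lambda h$. Jensen's inequality bounds the bracket by $\lambda u(h)$.

Finally, $|X|\le k-h$. So the solver extends $Y_h$ to a set of value at least $f(Y_h)+\lambda f(X\mid Y_h)$. The expectation of this value is
$$(1-\lambda)g(h)+\lambda u(h)\ge\alpha f(O)-2\varepsilon\,\mathrm{OPT}.$$
Failure of the estimates costs at most another $\varepsilon\,\mathrm{OPT}$. ∎

**Proof of Corollary 3.** Each node runs the local searches on its own sensors, using the shared permutations. It reports every sensor that ever enters one of its sequences. There are $\sum_hO(1+\ln K/\eta)=O(k\ln^2k/\varepsilon^2)$ of these. The base station performs the last step with the sequences of node 1.

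Fix the permutations. Call $o\in O$ *lost* if it improves a final sequence of node 1 and no node reports it. Let $\pi$ be the probability that a node reports $o$, given that it holds $o$.

Adding a sensor that never enters a sequence leaves a node's run unchanged. So if $o$ improves a final sequence of node 1, that node would have reported $o$ had it held it. This event has probability at most $\pi$. By independence of the nodes,
$$\Pr[o\text{ is lost}]\le\pi(1-C\pi/m)^{m-1}\le\pi e^{-C\pi/2}\le1/C.$$

Let $O'$ consist of the sensors of $O$ that are not lost. Each of them is reported or improves no sequence of node 1. The comparison in the preceding proof therefore applies with $O'$ in place of $O$. By (F2), $\mathbb Ef(O')\ge(1-1/C)\mathrm{OPT}$. ∎

## Appendix B. Results for Several Stages

No previously reported sensor belongs to $W_j$, so the sets $W_j$ are disjoint. The sets $C_i$ do not depend on the most recent sample. Given them, $W_j$ is determined by $(s_0,\dots,s_{k-1})$. Lemma 1 with $N=(n+1)^k$ now gives the activation bound in both theorems.

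Normalize $\mathrm{OPT}=1$ and define
$$R_j(i)=1-f(L^j_i),\qquad \rho=R_{r+1}(k),$$
$$X_j=O\cap W_j,\qquad a_j=|X_j|/k,\qquad b_j=1-f(O\setminus X_j).$$
The quantity $R_j(i)$ is nonincreasing in both $i$ and $j$. Disjointness and submodularity give $\sum_ja_j\le1$ and $\sum_jb_j\le1$. By the definition of $W_j$, for $i<k$,
$$f(O\setminus X_j\mid L^j_i)\le(1-a_j)\,k\,\big(R_j(i)-R_j(i+1)\big). \tag{B.1}$$
By submodularity, we also have
$$R_j(i)\le f(X_j\mid L_i^j)+f(O\setminus X_j\mid L^j_i). \tag{B.2}$$

**Proof of Theorem 4.** Put $q=1-1/k$ and consider the curves
$$\Gamma_\theta(i)=\theta+(\rho-\theta)q^{i-k}.$$
They all satisfy $\Gamma_\theta(k)=\rho$, and for $i<k$ they decrease strictly in $\theta$. Let $\theta_j$ be the least real $\theta$ such that $R_j(i)\ge\Gamma_\theta(i)$ for all $i$.

Taking $j=1$ and $i=0$ gives $1-\rho\ge(1-\theta_1)(1-q^k)$. It therefore suffices to prove $\theta_1\le8/r^2$, and we may assume $\theta_1>0$.

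*The touching rung.* Fix $j\le r$ with $\theta=\theta_j>0$. Choose $i<k$ with $R_j(i)=\Gamma_\theta(i)$. Put $L=L^j_i$ and $P=R_j(i)-\theta$, so that $\Gamma_\theta(i+t)=\theta+Pq^t$. Then
$$0\le R_j(i)-R_j(i+1)\le P/k,$$
and in particular $0\le P\le1$. By (B.1), $f(O\setminus X_j\mid L)\le(1-a_j)P$.

This has two consequences. First, $1-b_j\le f(L)+P=1-\theta$, so $\theta\le b_j$. Second, by (B.2),
$$f(X_j\mid L)\ge M:=\theta+a_jP.$$
In particular $x=|X_j|\ge1$.

*The lift.* For $1\le t\le k-i$, step 1 and (F1) give
$$
\begin{aligned}
\Gamma_\theta(i+t)-R_{j+1}(i+t)&\ge M\big(1-(1-1/x)^t\big)-P(1-q^t)\\
&\ge\sum_{s=0}^{t-1}\left[\frac Mx\Big(1-\frac sx\Big)-\frac Pk\right]
=\sum_{s=0}^{t-1}\left[\frac\theta x-\frac{Ms}{x^2}\right].
\end{aligned}
$$
The terms are positive for $s<t^*:=\lceil\theta x/M\rceil$. If $i+t^*\ge k$, then $t=k-i$ would give $R_{j+1}(k)<\rho$, which is impossible. So $i+t^*<k$. At $t=t^*$ the sum is at least
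$$\int_0^{\theta x/M}\Big(\frac\theta x-\frac{Ms}{x^2}\Big)ds=\frac{\theta^2}{2M}.$$
The slope of $\Gamma_\theta(i+t^*)$ in $\theta$ has magnitude at most $q^{1-k}-1\le e-1$. Therefore
$$\theta_{j+1}\ge\theta_j+\frac{\theta_j^2}{2(e-1)M}.$$

*Summing over stages.* By induction, all the $\theta_j$ are positive. Using $\theta_j\le b_j$ and $M\le a_j+b_j$,
$$\frac1{\theta_j}-\frac1{\theta_{j+1}}\ge\frac1{2(e-1)M+\theta_j}\ge\frac1{(2e-2)a_j+(2e-1)b_j}.$$
The $r$ denominators on the right sum to at most $4e-3<8$. Summing over $j$ and applying Cauchy–Schwarz gives $1/\theta_1\ge r^2/8$. ∎

**Proof of Theorem 5.** Assume $\rho>0$. Then every $a_j<1$, since otherwise exhaustive search would find a set as good as $O$.

Let $E_m(\sigma)=\sum_{l=0}^m\sigma^l/l!$. We claim that for $m=r+1-j$ and $0\le s\le k$,
$$R_j(k-s)\ge\rho\,E_m(s/k). \tag{B.3}$$
Taking $j=1$ and $s=k$ then gives $\rho\le1/E_r(1)$. The second inequality of the theorem follows from $e-E_r(1)\le2/(r+1)!$.

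The claim holds when $m=0$ or $s=0$. Suppose $(m,s)$ is the lexicographically first failure. Write
$$\sigma=s/k,\qquad L=L^j_{k-s},\qquad X=X_j,\qquad a=a_j,\qquad R=R_j(k-s)<\rho E_m(\sigma).$$
The claim at $(m,s-1)$ and convexity give $R-R_j(k-s+1)<\rho E_{m-1}(\sigma)/k$. By (B.1) and (B.2),
$$R-f(X\mid L)<(1-a)\rho E_{m-1}(\sigma). \tag{B.4}$$

If $a\le\sigma$, the next ladder considers $L\cup X$. By the claim at $m-1$, the left side of (B.4) is at least $\rho E_{m-1}(\sigma-a)$. This is at least $(1-a)\rho E_{m-1}(\sigma)$, because $E_{m-1}$ is convex and $E_{m-1}'\le E_{m-1}$. We have a contradiction.

If $a>\sigma$, then by (F2) some $s$ sensors of $X$ gain at least $(\sigma/a)f(X\mid L)$. Hence $f(X\mid L)\le(a/\sigma)(R-\rho)$, and (B.4) gives
$$R<\frac a\sigma(R-\rho)+(1-a)\rho E_{m-1}(\sigma).$$
Since $a/\sigma>1$, this remains true when $R$ is increased to $\rho E_m(\sigma)$. But $(E_m(\sigma)-1)/\sigma\le E_{m-1}(\sigma)$, so we obtain $E_m(\sigma)<E_{m-1}(\sigma)$. This is again a contradiction. ∎

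## Appendix C. Hard Instances

Call a set function a *residual* if it is nonnegative, nonincreasing and supermodular. Residuals are closed under sums, products, and taking the maximum with a constant. A nonnegative, nonincreasing, convex function of $|S\cap U|$ is a residual. If $R$ is a residual, then $R(\emptyset)-R(S)$ is a valid utility.

We bound expected performance on a random instance. This implies the same bound for some fixed instance.

### C.1 Two Ways of Hiding

Split $V$ into classes $V_0,\dots,V_r$ of nearly equal size. In each class, independently choose a uniformly random set $U_j\subseteq V_j$ of *rare* sensors, of a prescribed size at most $k^3$. Write $U_{\ge t}=\bigcup_{j\ge t}U_j$. The other sensors of $V_0$ contribute nothing. For $j\ge1$, the other sensors of $V_j$ are *decoys*.

**Lemma 9.** *Suppose that for each $t\in[r]$ there is a valid utility $f^{(t)}$, independent of $(U_t,\dots,U_r)$, such that*
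$$f(S)=f^{(t)}(S)\quad\text{whenever}\quad|S\cap U_{\ge t-1}|\le1.$$
*Then a sparse $r$-stage protocol run on $f$ reports a sensor of $U_r$ with probability $o(1)$.*

*Proof.* Run the protocol on $f$ and on every $f^{(t)}$, with the same coins and the same assignment to nodes. We exclude three kinds of events.

- The warm-up contains a rare sensor. This has probability $O(\delta k^3)$.
- Two rare sensors ever share a node. This has probability $O(\delta k^6)$.
- For some $t$, the run on $f^{(t)}$ reports a sensor of $U_{\ge t}$. By independence, this has probability $O(\delta k^3)$.

We show by induction that the run on $f$ reports no sensor of $U_{\ge t}$ through stage $t$. This holds for the warm-up, $t=0$. If it holds for $t-1$, then every set evaluated before the reports of stage $t$ contains at most one sensor of $U_{\ge t-1}$. So the runs on $f$ and $f^{(t)}$ agree up to and including those reports, and the claim holds for $t$. ∎

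The second device hides a good set inside a rare group, even after the whole group has reported. Let $\ell=\Theta(k)$, let $|U|=\ell^3$, and let $X$ be a uniformly random $\ell$-subset of $U$. Put $\tau=\lceil\sqrt\ell\rceil$, $\gamma=\tau/\ell$ and $q=1-1/\ell$. Define
$$c(x)=\begin{cases}q^x,&x\le\tau,\\ q^\tau\big(1-(x-\tau)/\ell\big),&\tau\le x\le\ell,\end{cases}$$
$$\varphi(S)=\max\big\{\gamma,\;q^{|S\cap(U\setminus X)|}\,c(|S\cap X|)\big\}.$$
The sequence $c$ is convex and nonincreasing, so $\varphi$ is a residual. We call it the *planted residual* on $U$. For large $\ell$, it equals $1$ on the empty set, $1-1/\ell$ on each singleton of $U$, and $\gamma=o(1)$ on $X$.

**Lemma 10.** *Suppose a utility depends on a constant number of planted sets only through their planted residuals. With probability $1-o(1)$, the output $S$ of an efficient protocol satisfies $\varphi(S)\ge q^{|S\cap U|}$ for each of them.*

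*Proof.* Condition on the sets $U$, and let $\bar\varphi(S)=\max\{\gamma,q^{|S\cap U|}\}$. Since $c(x)\le q^x$, we have $\varphi\le\bar\varphi$.

Fix $S$. If $|S\cap U|\ge\ell\ln\ell$, both functions equal $\gamma$. Otherwise they differ only if $|S\cap X|>\tau$, which has probability at most
$$(\ell\ln\ell)^\tau\,\ell^{-2\tau}\le2^{-\sqrt\ell}=n^{-\omega(1)}.$$

Now run the protocol with every $\varphi$ replaced by $\bar\varphi$. Its queries and output are independent of the planted sets. By a union bound, $\varphi$ and $\bar\varphi$ agree on all of them with probability $1-o(1)$. In that case the true run is identical. ∎

### C.2 Proof of Theorem 6

Let $\lambda=1$ for the first claim and $\lambda=1-1/e$ for the second, and take $\beta$ from (3.1). There are two classes. Let $|U_1|=h=\Theta(k)$, and let $\varphi$ be a residual on $U_0$ with $\varphi(\emptyset)=1$. Both are specified below.

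Put $N=\lceil\beta h\rceil$ and define
$$
A_d=\begin{cases}\dfrac{(N-d)(N-d+1)}{2h^2},&d\le N,\\[4pt]0,&d\ge N,\end{cases}
\qquad
B_d=\begin{cases}1+\dfrac{N-d}h,&d\le N,\\[4pt](1-1/h)^{d-N},&d\ge N.\end{cases}
$$
Both sequences are nonnegative, nonincreasing and convex. Direct substitution gives
$$A_{d+1}+B_{d+1}=A_d+(1-1/h)B_d. \tag{C.1}$$

For a set $S$ containing $d$ decoys, let
$$R(S)=\varphi(S)\,A_d+\Big(1-\frac{|S\cap U_1|}h\Big)B_d,\qquad f(S)=R(\emptyset)-R(S).$$
This is a valid utility, and $R(\emptyset)\to1+\beta+\beta^2/2$.

By (C.1), a sensor of $U_1$ that is the only rare sensor in $S$ acts exactly as a decoy. So Lemma 9 applies, with $f^{(1)}$ obtained by turning $U_1$ into decoys. With probability $1-o(1)$, the output avoids $U_1$.

*Unlimited computation.* Let $U_0$ be a single sensor, let $\varphi(S)=1-|S\cap U_0|$, and let $h=k-1$. The set $U_0\cup U_1$ has residual $0$. A feasible set avoiding $U_1$ has residual at least $B_k\to\beta$.

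*Efficient protocols.* Put
$$\kappa=\frac{(\beta-1)^2}{2(e+\beta-1)}\approx0.316.$$
Split $k=h+\ell$ with $\ell/h\to\kappa$, and let $\varphi$ be the planted residual on $U_0$. The set $X\cup U_1$ has residual $o(1)$.

Suppose the output contains $x\ell$ sensors of $U_0$, and hence at most $k-x\ell$ decoys. By Lemma 10, with probability $1-o(1)$ its residual is at least $\psi(x)-o(1)$, where
$$\psi(x)=e^{-x}\frac{y^2}2+1+y,\qquad y=\beta-1+\kappa(x-1).$$
For $x\ge0$ we have $y\ge\beta-1-\kappa>1.34>4\kappa$. Therefore
$$\psi''(x)=e^{-x}\big(y^2/2-2\kappa y+\kappa^2\big)>0.$$
The choice of $\kappa$ makes $\psi'(1)=0$. Hence $\psi(x)\ge\psi(1)=\beta+(\beta-1)^2/(2e)$.

In both cases, the ratio is at most $o(1)$ more than
$$1-\frac{\beta+(1-\lambda)(\beta-1)^2/2}{1+\beta+\beta^2/2}.$$
This equals $\alpha(\lambda)$. Indeed, substituting $\beta=z-1$ and using (3.1),
$$\big(1-\alpha(\lambda)\big)\Big(1+\beta+\frac{\beta^2}2\Big)-\beta-\frac{(1-\lambda)(\beta-1)^2}2=\frac{(3\lambda-1)-(2\lambda-1)(z-1/z)}2=0.\qquad∎$$

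### C.3 Proof of Theorem 7

Let $\ell=\lfloor k/(r+1)\rfloor$, and let $\varphi_j$ be independent planted residuals on $U_j$, for $j=0,\dots,r$. Let $d_j$ count the decoys of class $j$ in $S$, with $d_0=0$. Define
$$R(S)=\varphi_0(S)+\sum_{j=1}^r\Big(1-\frac1{2\ell}\Big)^{d_{j-1}+d_j}\big(\varphi_{j-1}(S)+\varphi_j(S)\big)+\Big(1-\frac1\ell\Big)^{d_r}\varphi_r(S),$$
and let $f=1-R/(2r+2)$. This is a valid utility. The union of the planted sets is feasible, so $\mathrm{OPT}=1-o(1)$.

*The last group stays hidden.* Let $j\ge1$. Suppose $S$ contains one sensor of $U_j$ and no rare sensor of a neighboring class. In each term of the sum involving $\varphi_j$, that sensor changes the last factor from $2$ to $2-1/\ell=2(1-1/(2\ell))$. This is exactly the effect of a decoy of class $j$. If $j=r$, its effect on the final term is also that of a decoy.

So Lemma 9 applies, with $f^{(t)}$ obtained by turning $U_{\ge t}$ into decoys. With probability $1-o(1)$, the output $S$ avoids $U_r$ and satisfies the conclusion of Lemma 10.

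*The cost of missing it.* Put $x_j=|S\cap U_j|/\ell$ and $y_j=d_j/\ell$. Then $x_r=y_0=0$ and $\sum_j(x_j+y_j)\le r+1+o(1)$.

We have $R(S)\ge\sum_\omega e^{-\omega}-o(1)$, where $\omega$ ranges over the following $2r+2$ *loads*:
$$x_0,\qquad x_r+y_r,\qquad \omega_j^-=x_{j-1}+\frac{y_{j-1}+y_j}2,\qquad \omega_j^+=x_j+\frac{y_{j-1}+y_j}2\qquad(j\in[r]).$$
The loads sum to $2\sum_j(x_j+y_j)$, so their average is at most $1+o(1)$. They also satisfy
$$x_0+\sum_{j=1}^r(\omega_j^+-\omega_j^-)=x_r=0.$$
The left side would equal $1$ if every load were $1$. Hence $\sum_\omega|\omega-1|\ge1$.

Let $\chi(s)=e^{-s}-1+s$, so that
$$e^{-\omega}=e^{-1}\big(1-(\omega-1)+\chi(\omega-1)\big).$$
We have $\chi(s)\ge\chi(|s|)$. On $[0,\infty)$ the function $\chi$ is convex and increasing, and $\chi(s)\ge s^2/3$ on $[0,1]$. Jensen's inequality now gives
$$\frac{R(S)}{2r+2}\ge\frac1e\left(1+\chi\Big(\frac1{2r+2}\Big)\right)-o(1)\ge\frac1e+\frac1{12e(r+1)^2}-o(1).$$
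Since $12e<33$, the theorem follows. ∎
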